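\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\vars}{\mathsf{VAR}}
\newcommand{\TS}{\mathcal{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\All}{\mathcal{U}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\GJ}{\widehat{\mathbf{J}}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Since}{\mathbin{\mathbf{S}}}
\newcommand{\ctx}[1]{\langle #1\rangle}
\newcommand{\fm}[1]{\mathit{#1}}
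\newcommand{\acc}{\mathsf{acc}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\decode}{\mathrm{dec}}
\newcommand{\hltls}{HyperLTL$_{\mathrm S}$\xspace}
\newcommand{\hltlc}{HyperLTL$_{\mathrm C}$\xspace}
\newcommand{\ghltl}{GHyLTL$_{\mathrm{S+C}}$\xspace}
\newcommand{\pspace}{\textsc{PSpace}\xspace}

\title{The Complexity of HyperLTL with Stuttering and Contexts\\ for Every Quantifier Prefix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For every quantifier prefix, we determine the complexity of satisfiability, finite-state satisfiability, and model-checking for HyperLTL with stuttering, for HyperLTL with contexts, and for the prenex sentences of their common generalization. This sharpens the results of Regaud and Zimmermann, which concern sentences with arbitrarily many quantifiers.

If the prefix has at least two quantifiers and consists of $n$ blocks, then model-checking is $\Sigma^1_n$-complete or $\Pi^1_n$-complete, according to the first quantifier. Hardness needs only one proposition and either one occurrence of a stuttering next operator or two occurrences of the context operator. It holds for a fixed system with two vertices, and also for a fixed sentence. The two satisfiability problems separate stuttering from contexts. For example, finite-state satisfiability for the prefix $\exists\forall$ is \pspace-complete with stuttering and $\Sigma^1_2$-complete with contexts.
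\end{abstract}

\section{Introduction}

Information-flow policies compare several executions of a system, so they are hyperproperties~\cite{CS10}. HyperLTL~\cite{CFKMRS14} specifies such policies by placing trace quantifiers in front of an LTL formula, and its model-checking problem is decidable. However, it reads all traces in lockstep, which is inadequate when an observer cannot count steps. Three related extensions lift this restriction.
\begin{itemize}
\item In \hltls~\cite{BPS21}, a temporal operator carries a set $\Gamma$ of LTL formulas and skips positions at which their truth values do not change.
\item In \hltlc~\cite{BPS21}, a context operator selects the traces that advance.
\item \ghltl~\cite{BBST24} has both features, as well as past operators and quantifiers below temporal operators.
\end{itemize}
For instance, following~\cite{BPS21}, the \hltls sentence
\[
\forall x.\,\exists y.\ \G_\emptyset\neg h_y\wedge\G_{\{o\}}(o_x\leftrightarrow o_y)
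\]
says that every sequence of outputs $o$ can, up to stuttering, be produced without the secret input $h$.

Regaud and Zimmermann~\cite{RZ26} proved that, for all three logics, satisfiability is $\Sigma^1_1$-complete, while model-checking and finite-state satisfiability are equivalent to truth in second-order arithmetic. They later obtained the latter two equivalences for asynchronous HyperLTL as well~\cite{RZ26b}. The reductions in~\cite{RZ26} spend trace quantifiers on every number quantifier and every multiplication. For \hltls, the propositions, the stuttering sets, and the transition system also grow with the input.

Actual specifications have short prefixes such as $\forall\forall$, $\forall\exists$, or $\forall\forall\exists$, and the results above do not determine the complexity of such fragments. Bozzelli, Peron, and S\'anchez showed that model-checking \hltls and \hltlc is undecidable with two variables and no alternation~\cite{BPS21}. They also showed that the existence of a one-trace model is \pspace-complete for \hltls and $\Sigma^1_1$-hard for \hltlc~\cite{BPS22}. We give matching bounds for all prefixes.

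\subsection*{Our Contributions}

Let $w\in\{\exists,\forall\}^+$ consist of $n$ maximal blocks of equal quantifiers. Put $\K(w)=\Sigma^1_n$ if $w$ begins with $\exists$, and $\K(w)=\Pi^1_n$ otherwise. Table~\ref{tab:results} shows the classification.

\begin{table}[t]
\centering
\caption{Complexity for prenex sentences with a fixed prefix $w$. Every entry denotes completeness under polynomial-time reductions, with hardness over one proposition. S stands for \hltls, and C for both \hltlc and prenex \ghltl.}
\label{tab:results}
\smallskip
\begin{tabular}{lllll}
Prefix $w$ & Logic & Satisfiability & Finite-state sat. & Model-checking\\
 & & (Thm.~\ref{thm:sat}) & (Thm.~\ref{thm:fss}) & (Thm.~\ref{thm:mc})\\
\midrule
$\exists$, $\forall$ & S, C & \pspace & \pspace & \pspace\\
$\forall^k$, $k\ge2$ & S & \pspace & \pspace & $\Pi^1_1$\\
 & C & $\Sigma^1_1$ & $\Sigma^0_1$ & $\Pi^1_1$\\
$\exists\forall^k$, $k\ge1$ & S & \pspace & \pspace & $\Sigma^1_2$\\
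 & C & $\Sigma^1_1$ & $\Sigma^1_2$ & $\Sigma^1_2$\\
all others & S, C & $\Sigma^1_1$ & $\K(w)$ & $\K(w)$
\end{tabular}
\end{table}

The main result is that model-checking is $\K(w)$-complete whenever $|w|\ge2$. For $n\ge 2$, level $n$ of the analytical hierarchy is thus reached with exactly $n$ quantifiers. The hard sentences are HyperLTL sentences over one proposition, except for \emph{one} stuttering next operator or \emph{two} context operators. Neither number can be lowered (Remark~\ref{rem:optimal}). One may also fix either the system or the sentence.

Our reduction is uniform in the prefix. So it yields the second-order arithmetic lower bounds of~\cite{RZ26} with one proposition and the same number of asynchronous operators (Corollaries~\ref{cor:mc} and~\ref{cor:fss}). For model-checking non-prenex \ghltl, two reused variables suffice.

For finite-state satisfiability, the sentence must also force the system to have enough traces, and it has no spare quantifier for this purpose. We show that a pair $\forall\exists$ can do this alongside its original task. For $\exists\forall$ with contexts and $\exists\exists\forall$ with stuttering, we instead require one trace to contain all finite words, and then exploit the finiteness of the system.

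The \pspace entries are easy consequences of~\cite{BPS21,BPS22}, and the entries at the first levels use the idea from those papers of checking a computation against a shifted copy. The main novelty lies in the entries from the second analytical level upwards and in the bounds on the resources. There, the innermost trace either exposes an error in an alleged computation or selects an infinite path in the relation that the computation outputs. Accepting all faulty encodings is a classical device for universality problems. For example, Finkel~\cite{Fin09} used it to obtain $\Pi^1_2$-completeness for one-counter and two-tape B\"uchi automata.

\section{Preliminaries}

A trace over a finite set $\ap$ of propositions is an element of $\All_\ap=(2^\ap)^\omega$. A pointed trace is a pair $(\sigma,i)$ of a trace and a pointer $i\in\nats$. A transition system $\TS$ is a finite directed graph without dead ends, with vertex labels from $2^\ap$ and a nonempty set of initial vertices. The labels of the infinite paths from initial vertices form the set $\Tr(\TS)$. By K\H{o}nig's lemma this set is \emph{closed}: it contains $\sigma$ whenever every finite prefix of $\sigma$ is a prefix of one of its traces. It always contains an ultimately periodic trace. Conversely, if $\sigma$ is ultimately periodic, then $\{\sigma\}$ is the trace set of a system. We write $\TS_2$ for the complete system with two vertices, both initial, labeled $\emptyset$ and $\{p\}$. Thus $\Tr(\TS_2)=\All_{\{p\}}$.

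\subsection{LTL with Past and Stuttering}

PLTL has the operators $\X$ (next) and $\U$ (until) and their past versions $\Y$ and $\Since$, where $\Y\theta$ fails at position $0$. Satisfiability and model-checking are \pspace-complete for LTL and for PLTL, and satisfiable formulas have ultimately periodic models~\cite{SC85}. The size of a formula is its number of distinct subformulas.

Let $\Gamma$ be a finite set of PLTL formulas. A position $i$ of $\sigma$ is a \emph{proper $\Gamma$-changepoint} if $i=0$ or some $\theta\in\Gamma$ has different truth values at $i-1$ and $i$. The \emph{$\Gamma$-changepoints} are the proper ones and, if there is a last proper one, all positions after it.

\subsection{HyperLTL with Stuttering and Contexts}

We use the semantics of~\cite{RZ26}. The formulas of \ghltl are
\[
\phi::=p_x\mid\neg\phi\mid\phi\vee\phi\mid\ctx{C}\phi\mid\X_\Gamma\phi\mid\phi\U_\Gamma\phi\mid\Y_\Gamma\phi\mid\phi\Since_\Gamma\phi\mid\exists x.\phi\mid\forall x.\phi,
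\]
where $x$ is a trace variable and the context $C$ is a nonempty set of trace variables. We omit the subscript $\emptyset$ and use the standard abbreviations, including $\F$ and $\G$.

A formula is evaluated over a set $\setL$ of traces, a partial assignment $\Pi$ of pointed traces to variables, and a current context $C$. The $\Gamma$-successor of $\Pi$ moves the pointer of each assigned variable in $C$ to the next larger $\Gamma$-changepoint of its trace. The $\Gamma$-predecessor moves these pointers to the next smaller changepoint, and is undefined if one of them is $0$. Then:
\begin{itemize}
\item $p_x$ holds if $\Pi(x)=(\sigma,i)$ and $p\in\sigma(i)$.
\item $\ctx{C'}\phi$ evaluates $\phi$ in the context $C'$.
\item $\X_\Gamma$ and $\U_\Gamma$ are next and until along the sequence formed by $\Pi$ and its iterated $\Gamma$-successors. The operators $\Y_\Gamma$ and $\Since_\Gamma$ use the iterated $\Gamma$-predecessors, as far as these are defined.
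\item $\exists x$ and $\forall x$ bind $x$ to $(\sigma,0)$, with $\sigma$ ranging over $\setL$.
\end{itemize}
Let $\vars$ be the set of variables of the sentence at hand. We write $\setL\models\phi$ if $\phi$ holds for the empty assignment and the context $\vars$, and $\TS\models\phi$ if $\Tr(\TS)\models\phi$. For quantifier-free $\beta(x,y)$, the notation $(\sigma,\tau)\models\beta$ refers to the assignment $x\mapsto(\sigma,0)$, $y\mapsto(\tau,0)$.

A sentence $Q_1x_1\cdots Q_kx_k.\psi$ with distinct variables and quantifier-free \emph{matrix} $\psi$ is \emph{prenex} and has the \emph{prefix} $Q_1\cdots Q_k$. Sentences of \hltls and \hltlc are prenex and have no past operators, not even in subscripts. In addition, \hltls has no context operators, and \hltlc has only empty subscripts. HyperLTL is their intersection.

\emph{Satisfiability} asks whether $\setL\models\phi$ for some nonempty $\setL$. \emph{Finite-state satisfiability} asks whether $\TS\models\phi$ for some $\TS$. \emph{Model-checking} asks whether $\TS\models\phi$ for given $\TS$ and $\phi$. If $\phi$ is a sentence over $\ap$, it suffices to consider models over $\ap$. Since models are nonempty, quantifiers over unused variables can be inserted freely.

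\subsection{The Analytical Hierarchy}

The class $\Sigma^0_1$ consists of the recursively enumerable sets. A set is in $\Sigma^1_n$ (in $\Pi^1_n$) if it is defined by $n$ alternating blocks of quantifiers over subsets of $\nats$, the first one existential (universal), followed by a formula of arithmetic with number quantifiers only. These classes are closed under number quantification and computable many-one reductions, and they have complete sets under polynomial-time reductions. All our hardness results use polynomial-time many-one reductions. We need Kleene's normal form; see~\cite[Chapter~16]{Rog87}. A tree is a prefix-closed subset of $\nats^*$.

\begin{fact}\label{fact:kleene}
Let $Q_1\cdots Q_n$ be strictly alternating with $Q_n=\exists$, and let $A\subseteq\{0,1\}^*$ be in $\K(Q_1\cdots Q_n)$. There is an algorithm that, given $z$ and oracles $Z_1,\dots,Z_{n-1}\subseteq\nats$, decides a tree $T(z,Z_1,\dots,Z_{n-1})$ such that
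\[
z\in A\iff Q_1Z_1\cdots Q_{n-1}Z_{n-1}.\ T(z,Z_1,\dots,Z_{n-1})\text{ has an infinite branch.}
\]
The algorithm can be computed from $n$ and a formula of this class that defines $A$.
\end{fact}

\section{Checking Computations with One Jump}

This section provides the tools for our lower bounds. We first isolate an asynchronous operation that both logics can perform without further quantifiers. We then use it to check computations.

\subsection{Jumps}

Extend the quantifier-free formulas of HyperLTL by \emph{jumps} $\J^m_y\alpha$, where $m$ is a proposition and $y$ is a variable. Let $\Pi(y)=(\tau,i)$. Then $\J^m_y\alpha$ holds if there is a $j>i$ with $m\in\tau(j)$, and $\alpha$ holds after moving the pointer of $y$ to the least such $j$ and advancing every other pointer by one. A jump is \emph{guarded} if it occurs in the form
\[
\GJ^m_{x,y}\alpha\ =\ \G\neg m_x\wedge\J^m_y\alpha,
\]
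where $x\ne y$ and $\alpha$ mentions no variables besides $x$ and $y$. A \emph{jump sentence} is a prenex sentence whose matrix may contain jumps. We always count operators by their occurrences in the syntax tree.

We eliminate jumps and pass to one proposition at the same time. Let $\ap=\{p_1,\dots,p_l\}$ and $N=2l+3$, and write the subsets of $\{p\}$ as bits. For $B\subseteq\ap$ define the word
\[
\code(B)=1\,1\,0\,b_1\,0\,b_2\,0\cdots b_l\,0
\]
of length $N$, where $b_h=1$ if and only if $p_h\in B$. Extend $\code$ to traces letter by letter. For $\setL\subseteq\All_{\{p\}}$ put $\decode(\setL)=\{\sigma\in\All_\ap\mid\code(\sigma)\in\setL\}$.

\begin{lem}\label{lem:compile}
From a jump sentence $\phi$ over $\ap$ with $k$ jumps, one can compute in polynomial time \hltlc sentences $\phi'$ and $\phi''$ over $\{p\}$, each with the prefix of $\phi$ and $2k$ context operators, such that:
\begin{enumerate}
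\item If $\decode(\setL)\neq\emptyset$, then $\setL\models\phi'$ if and only if $\decode(\setL)\models\phi$.
\item $\phi''$ is satisfiable if and only if $\phi$ is, and likewise for finite-state satisfiability.
\end{enumerate}
If all jumps are guarded, then $\phi'$ and $\phi''$ can instead be taken from \hltls, with empty subscripts everywhere except at $k$ next operators.
\end{lem}

\begin{proof}
On $\code(\sigma)$, the formula $s=p\wedge\X p$ holds exactly at the multiples of $N$. The range of $\code$ is defined by
\[
\fm{enc}=s\wedge\G\Bigl(s\to\bigl(\X^Ns\wedge\textstyle\bigwedge_{h=1}^{l+1}\X^{2h}\neg p\bigr)\Bigr).
\]
We translate each quantifier-free $\beta$ into a formula $\beta^*$. The translation commutes with Boolean connectives, and
\[
((p_h)_x)^*=\X^{2h+1}p_x,\qquad(\X\beta)^*=\X^N\beta^*,\qquad
(\beta_1\U\beta_2)^*=(s_v\to\beta_1^*)\U(s_v\wedge\beta_2^*),
\]
where $v$ is any variable of $\beta_2$. For a jump with $m=p_h$, let $\theta=s\wedge\X^{2h+1}p$. On $\code(\sigma)$, this formula holds exactly at the positions $Nj$ with $m\in\sigma(j)$. For \hltlc and \hltls, respectively, we put
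\begin{align}
(\J^m_y\alpha)^*&=\X^N\ctx{\{y\}}\bigl(\neg\theta_y\U(\theta_y\wedge\ctx{\vars}\alpha^*)\bigr),\label{eq:c}\\
(\GJ^m_{x,y}\alpha)^*&=(\G\neg m_x\wedge\X\F m_y)^*\wedge\X^{N-1}\X_{\{\theta\}}\alpha^*.\label{eq:s}
\end{align}

Suppose that $\Pi(v)=(\sigma_v,i_v)$ and $\Pi'(v)=(\code(\sigma_v),Ni_v)$ for every variable $v$ of $\beta$. We claim that $\beta$ holds for $\Pi$ if and only if $\beta^*$ holds for $\Pi'$ in the context $\vars$. The proof is by induction, and atoms, connectives, and $\X$ are immediate. For $\U$, all pointers advance together, so the relevant ones are multiples of $N$ exactly when $s_v$ holds.

In~\eqref{eq:c}, all pointers first advance by one code word. Then $y$ alone continues to $Nj$, where $j>i_y$ is the next position carrying $m$. The formula fails if there is no such $j$. This is the required movement.

In~\eqref{eq:s}, the first conjunct expresses the guard and the existence of $j$. Assume that it holds. On the trace of $x$, the formula $\theta$ is false from $Ni_x$ on. Hence no proper changepoint exceeds $Ni_x$, and every larger position is a changepoint. So $x$ ends at $N(i_x+1)$. On the trace of $y$, the formula $\theta$ is false strictly between $Ni_y$ and $Nj$, and true at $Nj$. So $\X_{\{\theta\}}$ takes $y$ from $Ni_y+N-1$ to $Nj$. The other pointers are irrelevant to $\alpha^*$. This proves the claim.

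To obtain $\phi'$, translate the matrix and restrict each quantifier to the traces satisfying $\fm{enc}$. That is, use $\exists x.(\fm{enc}_x\wedge\cdots)$ and $\forall x.(\fm{enc}_x\to\cdots)$, and then move the quantifiers to the front in their given order. The last step is sound over nonempty sets of traces. The claim gives~(1).

To obtain $\phi''$, add the conjunct $\fm{enc}_{x_1}$ to the matrix of $\phi'$, where $x_1$ is the first variable. If $\setL$ is a nonempty model of $\phi$, then $\code(\setL)\models\phi''$. If $\setL$ is a nonempty model of $\phi''$, then $\decode(\setL)$ is nonempty and satisfies $\phi$ by~(1). It remains to see that both operations preserve trace sets of systems. For $\code$, replace each vertex by a path with $N$ vertices. For $\decode$, take as vertices the paths that spell a code word, labeled by the decoded letter. Connect two such paths if their concatenation is a path, and make those initial that begin in an initial vertex. Finally, delete all vertices from which no infinite path starts.
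\end{proof}

\subsection{Computations as Traces}

A \emph{machine} has finitely many states, $d\ge2$ counters that are initially zero, and oracles $Z_0,\dots,Z_r\subseteq\nats$. Each state has one instruction, which also determines the next state. An instruction increments a counter, decrements a counter unless it is zero, branches on whether a counter is zero, or branches on whether the value of a counter belongs to a specified oracle. Such machines can execute every oracle algorithm. For given oracles there is a unique run, and it is infinite.

There are two distinguished states, $\acc$ and $\out$. A run \emph{outputs} $(u,v)$ when it is in state $\out$ and the first two counters have the values $u$ and $v$. It \emph{has a path} if there are $u_0,u_1,\dots$ such that it outputs $(u_k,u_{k+1})$ for every $k$. The machine is \emph{repeating} if every pair that a run outputs is output infinitely often by that run. An input $z\in\{0,1\}^*$ is supplied as the oracle $Z_0=[z]$, the set with characteristic sequence $1^{|z|}0z0^\omega$.

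\begin{lem}\label{lem:machines}
Let $A\subseteq\{0,1\}^*$.
\begin{enumerate}
\item If $A\in\Sigma^1_1$, there is a machine such that $z\in A$ if and only if, for some $Z_1$, the run with oracles $[z],Z_1$ visits $\acc$ infinitely often.
\item Let $n\ge2$, and let $Q_1\cdots Q_n$ be strictly alternating with $Q_n=\exists$. If $A\in\K(Q_1\cdots Q_n)$, there is a repeating machine such that
\[
z\in A\iff Q_1Z_1\cdots Q_{n-1}Z_{n-1}.\ \text{the run with oracles }[z],Z_1,\dots,Z_{n-1}\text{ has a path.}
\]
\end{enumerate}
\end{lem}

\begin{proof}
Both machines first recover $z$ and then use the tree of Fact~\ref{fact:kleene}. The first machine searches for the elements $u_0<u_1<\cdots$ of $Z_1$. After finding $u_k$, it visits $\acc$ if $(u_0,u_1-u_0-1,\dots,u_k-u_{k-1}-1)$ is a node. Every infinite sequence of numbers arises in this way from an infinite set $Z_1$.

The second machine identifies $\nats^*$ with $\nats$ by a computable bijection. In round $k$, it outputs all pairs of nodes $u,v<k$ such that $v$ is a child of $u$. Its run has a path exactly if the tree has an infinite branch.
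\end{proof}

Fix a machine. Let $D$ consist of its states and the propositions $\#,c_1,\dots,c_d,o_0,\dots,o_r$. We also use propositions $a_0,\dots,a_r$ and auxiliary propositions $m,e,t,b,g$, none of which is in $D$. A trace is a \emph{table} if it has the following properties.
\begin{enumerate}
\item[(T1)] $\#$ holds initially and infinitely often, but never twice in succession. The trace thus splits into \emph{rows} $0,1,\dots$. Each row is a \emph{separator} carrying $\#$, followed by at least one \emph{cell}. Cells are numbered from $0$.
\item[(T2)] Cell $0$ of each row carries exactly one state, and no other position carries a state.
\item[(T3)] Within a row, each $c_j$ holds exactly on a proper, possibly empty, initial segment of the cells.
\item[(T4)] In the last cell of each row, $o_i$ holds if and only if $a_i$ does, for all $i$.
\item[(T5)] Row $0$ has one cell, which carries the initial state.
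\end{enumerate}
These properties are expressed by an LTL formula $\fm{tab}$. For example, (T3) is the conjunction of $\G((\#\vee\X\#)\to\neg c_j)$ and $\G((\neg\#\wedge\X c_j)\to c_j)$ over all $j$.

A row describes a configuration, with the length of the $c_j$-segment as the value of counter $j$. Row $R'$ \emph{follows} row $R$ if
\begin{itemize}
\item $R'$ has one more cell than $R$,
\item the two rows agree on all $o_i$ in their common cells, and
\item the configuration of $R'$ results from that of $R$ by one step, where a query ``$v\in Z_i$?'' is answered by $o_i$ in cell $v$ of $R$. This cell exists by (T3).
\end{itemize}
A \emph{computation} is a table in which row $k+1$ follows row $k$ for all $k$. Let $\ell_k=(k+1)(k+4)/2-1$. For an arbitrary trace $\sigma$, put
\[
Z_i(\sigma)=\{k\mid a_i\in\sigma(\ell_k)\}.
\]
The \emph{$a_i$-track} of $\sigma$ is the sequence of truth values of $a_i$. Note that $Z_i(\sigma)$ depends on this track only.

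\begin{lem}\label{lem:tables}
Let $\sigma$ be a table in which each of the rows $1,\dots,k$ follows its predecessor. Then row $k$ has $k+1$ cells and ends at position $\ell_k$. Its cell $v$ carries $o_i$ if and only if $v\in Z_i(\sigma)$, and it describes the configuration after $k$ steps of the run with oracles $Z_0(\sigma),\dots,Z_r(\sigma)$.

Moreover, every choice of tracks for $a_0,\dots,a_r$ extends to a computation without auxiliary propositions.
\end{lem}

\begin{proof}
The lengths are forced by (T5) and the first condition on following rows. Now use induction on $k$. The propositions $o_i$ are correct in cell $k$ by (T4), and in the earlier cells because they are copied. So every query is answered correctly. For the last claim, write down the run in this format. No counter exceeds $k$ after $k$ steps, so (T3) holds.
\end{proof}

We therefore identify a computation with its run. Let $\fm{in}_z$ be an LTL formula saying that $a_0$ holds exactly at the positions $\ell_k$ with $k\in[z]$. It can be built in time polynomial in $|z|$.

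Next we define a formula $\fm{step}(x,y)$ without jumps. If $x$ points to cell $0$ of a row $R$ and $y$ points to the separator of a row $R'$, it says that $R'$ follows $R$. For a proposition $q$, abbreviate $\X q_y$ by $\bar q$. The first two conditions are
\[
(\neg\#_x\wedge\neg\bar\#)\U(\#_x\wedge\neg\bar\#\wedge\X\bar\#)
\qquad\text{and}\qquad
\bigl(\textstyle\bigwedge_i((o_i)_x\leftrightarrow\bar o_i)\bigr)\U\#_x.
\]
For the third condition, we use
\begin{align*}
\fm{eq}(c,q)&=(c_x\wedge\bar q)\U(\neg c_x\wedge\neg\bar q),\\
\fm{up}(c)&=(c_x\wedge\bar c)\U(\neg c_x\wedge\bar c\wedge\neg\X\bar c),\\
\fm{down}(c)&=(c_x\wedge\bar c)\U(c_x\wedge\neg\X c_x\wedge\neg\bar c).
\end{align*}
Each until can only be fulfilled where the shorter of the two segments ends. Hence these formulas say that the segment in $R'$ is as long as, one longer than, and one shorter than the segment in $R$. Counter $j$ is zero in $R$ exactly if $\neg(c_j)_x$ holds. Its value passes a query to $Z_i$ exactly if $(c_j)_x\U(\neg(c_j)_x\wedge(o_i)_x)$ holds. The two states are given by the formulas $q_x$ and $\bar q$. The third condition is thus a Boolean combination of these formulas, with one case per instruction. Both $\fm{tab}$ and $\fm{step}$ can be built from the machine in polynomial time.

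Finally, let $\fm{copy}(x,y)=\G\bigwedge_{q\in D}(q_x\leftrightarrow q_y)$ and
\begin{align*}
\fm{run}_{\mathrm C}(x,y)&=\fm{tab}(x)\wedge\fm{copy}(x,y)\wedge\G(\#_y\to\J^{\#}_y\fm{step}(x,y)),\\
\fm{run}_{\mathrm S}(x,y)&=\fm{tab}(x)\wedge\fm{copy}(x,y)\wedge\G(m_y\leftrightarrow\#_y)\wedge\G(\#_y\to\GJ^m_{x,y}\fm{step}(x,y)).
\end{align*}

\begin{rem}\label{rem:run}
In both formulas, a jump from the separator of row $k$ takes $x$ to cell $0$ of that row and $y$ to the separator of row $k+1$. So if $(\sigma,\tau)$ satisfies either formula, then $\sigma$ is a computation. Conversely, let $\sigma$ be a computation. Then $(\sigma,\tau)\models\fm{run}_{\mathrm C}$ whenever $(\sigma,\tau)\models\fm{copy}$. If $m$ does not occur in $\sigma$, then $(\sigma,\sigma^m)\models\fm{run}_{\mathrm S}$, where $\sigma^m$ is $\sigma$ with $m$ added at every separator.
\end{rem}

\section{Satisfiability}

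We begin with the cases that reduce to PLTL. The translation below is due to Bozzelli, Peron, and S\'anchez~\cite{BPS21} for formulas without past operators.

\begin{lem}\label{lem:pspace}
For the prefixes $\exists$ and $\forall$, all three problems are \pspace-complete for all three logics. For \hltls and every prefix in $\{\exists,\forall\}\forall^*$, satisfiability and finite-state satisfiability are \pspace-complete. Hardness holds over one proposition.
\end{lem}

\begin{proof}
With one variable, contexts have no effect. Given $\Gamma$, let $\delta=\bigvee_{\theta\in\Gamma}(\theta\leftrightarrow\neg\X\theta)$. The PLTL formula
\[
\kappa=\neg\Y\mathit{true}\vee\Y(\delta\vee\G\neg\delta)
\]
holds exactly at the $\Gamma$-changepoints. Replace $\X_\Gamma\beta$ by $\X(\neg\kappa\U(\kappa\wedge\beta))$, and $\beta_1\U_\Gamma\beta_2$ by
\[
\beta_2\vee\bigl(\beta_1\wedge\X((\kappa\to\beta_1)\U(\kappa\wedge\beta_2))\bigr).
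\]
Treat the past operators in the same way, with $\Y$ and $\Since$ in place of $\X$ and $\U$. This turns the matrix into an equivalent PLTL formula of polynomial size. The upper bounds for one variable follow, since satisfiable PLTL formulas have ultimately periodic models.

A sentence with a prefix in $\{\exists,\forall\}\forall^*$ that has a nonempty model also has a model $\{\sigma\}$: take a witness for the first variable if it is existential, and any trace of the model otherwise. In \hltls, all pointers on $\sigma$ coincide throughout the evaluation. We may therefore identify all variables and apply the first case.

For hardness, take an LTL formula $\theta$ on the first variable as the matrix. Under any prefix, this sentence is satisfiable, and finite-state satisfiable, exactly if $\theta$ is satisfiable. The latter is also equivalent to $\All_\ap\models\exists x.\theta_x$ and to $\All_\ap\not\models\forall x.\neg\theta_x$. Now apply Lemma~\ref{lem:compile}, noting that $\decode(\Tr(\TS_2))=\All_\ap$.
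\end{proof}

\begin{lem}\label{lem:sat}
Satisfiability over one proposition is $\Sigma^1_1$-hard for \hltlc and every prefix of length at least two. The same holds for \hltls and every prefix outside $\{\exists,\forall\}\forall^*$.
\end{lem}

\begin{proof}
Let $A\in\Sigma^1_1$ and take the machine of Lemma~\ref{lem:machines}(1). For $\lambda\in\{\mathrm S,\mathrm C\}$, put
\[
\chi_\lambda(x,y)=\fm{run}_\lambda(x,y)\wedge\fm{in}_z(x)\wedge\G\F\acc_x.
\]
By Lemma~\ref{lem:tables} and Remark~\ref{rem:run}, no pair of traces satisfies $\chi_\lambda$ if $z\notin A$. If $z\in A$, then there is a computation $\sigma$ with $(\sigma,\sigma)\models\chi_{\mathrm C}$ and $(\sigma,\sigma^m)\models\chi_{\mathrm S}$.

For \hltlc, use the matrix $\chi_{\mathrm C}(x,y)$ on the first two variables. If $z\in A$, then $\{\sigma\}$ is a model. For \hltls, let $x$ be the first variable, let $y$ be a later existential one, and use the matrix $\chi_{\mathrm S}(x,y)\vee\chi_{\mathrm S}(y,x)$. If $z\in A$, then $\{\sigma,\sigma^m\}$ is a model, because $y$ can take the trace that $x$ did not take. Lemma~\ref{lem:compile}(2) completes both reductions.
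\end{proof}

Satisfiability for all of \ghltl is in $\Sigma^1_1$~\cite{RZ26}. Hence the two lemmas cover every prefix.

\begin{thm}\label{thm:sat}
Fix a prefix $w$. For \hltls, satisfiability is \pspace-complete if $w\in\{\exists,\forall\}\forall^*$, and $\Sigma^1_1$-complete otherwise. For \hltlc and prenex \ghltl, it is \pspace-complete if $|w|=1$, and $\Sigma^1_1$-complete otherwise. Hardness holds over one proposition.
\end{thm}

\section{Model-Checking}

The upper bound holds because temporal operators only quantify over numbers.

\begin{lem}\label{lem:upper}
For \ghltl sentences with prefix $w$, model-checking and finite-state satisfiability are in $\K(w)$.
\end{lem}

\begin{proof}
Represent traces by sets and pointers by numbers. Since $\Tr(\TS)$ is closed, membership in it is arithmetical. Truth of a given PLTL formula at a position of a trace is arithmetical too. Hence so is the relation ``$j$ is the $k$-th $\Gamma$-successor of $i$ on $\sigma$'', and likewise for predecessors. The defining formulas can be computed from $\TS$ and $\Gamma$.

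Spelling out the semantics now turns $\TS\models\phi$ into a sentence with set quantifiers according to $w$, followed by an arithmetical formula. The usual prefix rules~\cite[Chapter~16]{Rog87} effectively bring it into a $\K(w)$ normal form with a fixed number of quantifiers, and the true sentences of this form constitute a set in $\K(w)$. Finite-state satisfiability adds one number quantifier, which ranges over the systems.
\end{proof}

For the lower bound, the innermost trace has two tasks, and the flag $e$ selects one of them. The proposition $t$ marks where jumps start, and $m$ marks where they land. Define
\begin{align*}
\fm{wit}(x,y)={}&\fm{copy}(x,y)\wedge\F t_y\wedge\G(t_y\to\#_y)\\
&\wedge\bigl[\G(e_y\wedge(m_y\leftrightarrow\#_y))\vee\G(\neg e_y\wedge(m_y\leftrightarrow t_y))\bigr]\\
&\wedge\G\Bigl(t_y\to\GJ^m_{x,y}\bigl[(e_y\wedge\neg\fm{step}(x,y))\vee(\neg e_y\wedge\out_x\wedge\fm{eq}(c_2,c_1))\bigr]\Bigr).
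\end{align*}
This formula has one jump and mentions no $a_i$.

\begin{lem}\label{lem:wit}
Let the machine be repeating, and let $\sigma$ be a table in which $m$ does not occur. There is a $\tau$ with $(\sigma,\tau)\models\fm{wit}$ if and only if $\sigma$ is not a computation or is a computation that has a path.
\end{lem}

\begin{proof}
Let $(\sigma,\tau)\models\fm{wit}$. Then $\tau$ has the same rows as $\sigma$, and $t$ marks a nonempty set of separators. Suppose that $e$ holds throughout $\tau$. Then a jump from row $k$ takes $y$ to row $k+1$. So some row does not follow its predecessor, and $\sigma$ is not a computation.

Otherwise $e$ never holds, and $m$ and $t$ mark the same separators. A jump needs a later mark, so there are infinitely many marked rows $R_0,R_1,\dots$. The jump from $R_k$ checks that its state is $\out$ and that its second counter equals the first counter of $R_{k+1}$. Thus, if $\sigma$ is a computation, it has a path.

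For the converse, start from the $D$-projection of $\sigma$. If row $k+1$ does not follow row $k$, add $e$ everywhere, $m$ at all separators, and $t$ at the separator of row $k$. Now let $\sigma$ be a computation with a path $u_0,u_1,\dots$. Since the machine is repeating, there are rows $R_0,R_1,\dots$, in increasing order, such that $R_k$ outputs $(u_k,u_{k+1})$. Add $m$ and $t$ at their separators. In both cases, the resulting trace $\tau$ is as required.
\end{proof}

Let $\setL_z$ be the set of all traces in $\All_\ap$ that satisfy $\fm{in}_z$.

\begin{lem}\label{lem:mc}
Let $|w|\ge2$ and $A\in\K(w)$. There is a jump sentence $\phi$ with prefix $w$ and a single jump, which is guarded, such that for all $z$ we have $z\in A$ if and only if $\setL_z\models\phi$.
\end{lem}

\begin{proof}
By complementing $A$ and negating $\phi$, we may assume that $w$ ends with $\exists$. Since unused quantifiers can be added, it suffices to treat $\exists\exists$ and the strictly alternating prefixes.

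For $\exists\exists$, take the machine of Lemma~\ref{lem:machines}(1) and the sentence $\exists x.\exists y.\ \fm{run}_{\mathrm S}(x,y)\wedge\G\F\acc_x$. Correctness follows from Lemma~\ref{lem:tables} and Remark~\ref{rem:run}.

Now let $w=Q_1\cdots Q_n$ be strictly alternating with $n\ge2$, so that $Q_{n-1}Q_n=\forall\exists$. Take the machine of Lemma~\ref{lem:machines}(2). For $1\le i\le n-2$, put
\[
\fm{same}_i=\G\textstyle\bigwedge_{h=1}^{i}\bigl((a_h)_{x_i}\leftrightarrow(a_h)_{x_{i+1}}\bigr).
\]
Write $(Qx:\beta)$ for the quantifier $Q$ restricted to the traces satisfying $\beta$, and consider
\begin{equation}\label{eq:main}
\begin{split}
&Q_1x_1.\,(Q_2x_2:\fm{same}_1)\cdots(Q_{n-1}x_{n-1}:\fm{same}_{n-2}).\,\exists x_n.\\
&\qquad\bigl(\fm{tab}(x_{n-1})\wedge\G\neg m_{x_{n-1}}\bigr)\to\fm{wit}(x_{n-1},x_n).
\end{split}
\end{equation}
For $n=2$ there are no restricted quantifiers. Moving the restrictions into the matrix gives a jump sentence $\phi$ with prefix $w$.

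Evaluate~\eqref{eq:main} over $\setL_z$. Once $x_1,\dots,x_{n-2}$ are chosen, $x_{n-1}$ ranges over all traces with prescribed tracks for $a_0,\dots,a_{n-2}$. These tracks determine sets $[z],Z_1,\dots,Z_{n-2}$. The witness in Lemma~\ref{lem:wit} can be taken from $\setL_z$, as $\fm{wit}$ ignores $a_0$. So the subformula beginning at $Q_{n-1}$ holds exactly if every computation with the prescribed tracks and without $m$ has a path. By Lemma~\ref{lem:tables}, this means that for every $Z_{n-1}$ the run with oracles $[z],Z_1,\dots,Z_{n-1}$ has a path.

For $i\le n-2$, the trace of $x_i$ inherits the tracks for $a_0,\dots,a_{i-1}$, while its $a_i$-track is free. Hence the set $Z_i$ that it determines ranges over all subsets of $\nats$. By downward induction on $i$, the subformula beginning at $Q_i$ holds exactly if
\[
Q_iZ_i\cdots Q_{n-1}Z_{n-1}.\ \text{the run with oracles }[z],Z_1,\dots,Z_{n-1}\text{ has a path.}
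\]
For $i=1$, this says that $z\in A$.
\end{proof}

Restricting every quantifier of $\phi$ to $\fm{in}_z$ gives, in polynomial time, a jump sentence $\phi_z$ with the same prefix and one guarded jump such that
\begin{equation}\label{eq:full}
z\in A\iff\All_\ap\models\phi_z.
\end{equation}

Call a sentence over one proposition \emph{lean} if it is a \hltls sentence in which only one operator, a next operator, has a nonempty subscript, or if it is a \hltlc sentence with at most two context operators.

\begin{thm}\label{thm:mc}
Fix a prefix $w$. Model-checking for \hltls, \hltlc, and prenex \ghltl is \pspace-complete if $|w|=1$, and $\K(w)$-complete otherwise. For $|w|\ge2$ and for each of \hltls and \hltlc, hardness holds
\begin{enumerate}
\item for the fixed system $\TS_2$ and lean sentences, and also
\item for one fixed lean sentence with prefix $w$, with only the system as input.
\end{enumerate}
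\end{thm}

\begin{proof}
By Lemmas~\ref{lem:pspace} and~\ref{lem:upper}, only (1) and (2) remain. Let $A$ be $\K(w)$-complete. Since $\decode(\Tr(\TS_2))=\All_\ap$, Lemma~\ref{lem:compile} and~\eqref{eq:full} show that $z\in A$ if and only if $\TS_2\models\phi_z'$. This is~(1).

For~(2), take the sentence $\phi$ of Lemma~\ref{lem:mc}. Neither $\phi$ nor $\ap$ depends on $z$. The set $\setL_z$ is generated by a system of polynomial size that counts positions until the last occurrence of $a_0$ has passed. From it we obtain, in polynomial time, a system with the trace set $\code(\setL_z)$. That system satisfies $\phi'$ exactly if $z\in A$.
\end{proof}

Letting the prefix grow recovers all of second-order arithmetic.

\begin{cor}\label{cor:mc}
Truth in second-order arithmetic reduces in polynomial time to model-checking $\TS_2$ against each of the following: lean \hltls sentences, lean \hltlc sentences, and non-prenex \ghltl sentences with two variables.
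\end{cor}

\begin{proof}
Let $z$ be a sentence of second-order arithmetic, written in binary, and let $n=|z|+2$. The sentence is effectively equivalent to one in $\K(Q_1\cdots Q_n)$, where this prefix is strictly alternating and ends with $\exists$. Consider the machine that reads $z$ from $Z_0$, computes the algorithm of Fact~\ref{fact:kleene} for this sentence, and then simulates it to output the edges of the tree as in Lemma~\ref{lem:machines}(2). This is one fixed program, together with a case distinction that directs queries to the $n$ oracles. So the machine, the sentence~\eqref{eq:main}, and $\phi_z$ can be built in time polynomial in $|z|$. Moreover, $z$ is true if and only if $\All_\ap\models\phi_z$. Lemma~\ref{lem:compile} gives the first two claims.

For the third, carry out the same construction but leave all restrictions next to their quantifiers. Then $x_i$ is not mentioned in the scope of the quantifier for $x_{i+2}$, except in the context $\vars$. So the variables with odd index can share one name, and those with even index another.
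\end{proof}

\begin{rem}\label{rem:optimal}
Lowering the number of asynchronous operators or of variables makes model-checking decidable. A \hltls sentence without nonempty subscripts is a HyperLTL sentence. Suppose that $\ctx{C}\beta$ is the only context operator of a \hltlc sentence. The atoms of variables outside $C$ stay constant during the evaluation of $\beta$. A case distinction on their values removes them from $\beta$, after which the context operator can be dropped. Finally, with one variable every quantified subformula is a sentence, and these can be evaluated from the inside out by Lemma~\ref{lem:pspace}.
\end{rem}

\section{Finite-state Satisfiability}

Regaud and Zimmermann~\cite{RZ26} force a system to have all relevant traces by generating their finite prefixes and appealing to closedness. They use additional quantifiers to do so. Our first lemma carries out their idea with a pair of quantifiers that is already in use.

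\begin{lem}\label{lem:ae}
Let $\phi$ be a jump sentence over $\ap$ whose prefix contains the factor $\forall\exists$. One can compute in polynomial time a jump sentence with the same prefix and the same jumps that is finite-state satisfiable if and only if $\All_\ap\models\phi$.
\end{lem}

\begin{proof}
Let $\forall x.\exists y$ be such a factor, let $\psi$ be the matrix, and let $\dagger$ be a new proposition. If $\dagger$ occurs in a trace, the \emph{word} of the trace is its prefix strictly before the first $\dagger$.

Read the letters in $2^\ap$ as binary numbers, and words as numerals over these letters with the least significant digit first. Order the words by length and then by value. There are propositional formulas of polynomial size saying that a letter is the smallest one ($\fm{min}$), that it is the largest one ($\fm{max}$), that the letter of $y$ exceeds that of $x$ by one ($\fm{plus}$), and that $x$ and $y$ agree on $\ap\cup\{\dagger\}$ ($\fm{agree}$). Put
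\begin{align*}
\fm{next}={}&(\neg\dagger_x\wedge\neg\dagger_y\wedge\fm{max}_x\wedge\fm{min}_y)\\
&\U\bigl(\neg\dagger_y\wedge[(\dagger_x\wedge\fm{min}_y\wedge\X\dagger_y)\vee(\neg\dagger_x\wedge\fm{plus}\wedge\X\G\,\fm{agree})]\bigr).
\end{align*}
This is incrementation with carry, where an overflow gives the smallest word of the next length. So let $\dagger$ occur in $\sigma$. Then some $\tau$ satisfies $(\sigma,\tau)\models\fm{next}$, and the word of every such $\tau$ is the successor of the word of $\sigma$. Let $\tilde\phi$ have the quantifiers of $\phi$ and the matrix
\[
(\F\dagger_x\wedge\fm{next})\vee(\G\neg\dagger_x\wedge\dagger_y\wedge\psi).
\]

Suppose that $\All_\ap\models\phi$, and fix Skolem functions. Over $\All_{\ap\cup\{\dagger\}}$, apply them to the $\ap$-projections of the universally chosen traces, with the following change for $y$. If $x$ has no $\dagger$, add $\dagger$ at position $0$ of $y$. Otherwise choose $y$ to satisfy $\fm{next}$. This shows that the complete system over $\ap\cup\{\dagger\}$ satisfies $\tilde\phi$.

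Conversely, let $\TS\models\tilde\phi$. Since $x$ is universal, every $\sigma\in\Tr(\TS)$ is the value of $x$ in some assignment over $\Tr(\TS)$ that satisfies the matrix. Hence some trace of $\TS$ contains $\dagger$, and the words of the traces of $\TS$ are closed under successor. They therefore include all sufficiently long words. As $\Tr(\TS)$ is closed, we get $\All_\ap\subseteq\Tr(\TS)$. Now take Skolem functions for $\tilde\phi$ over $\Tr(\TS)$, restrict their arguments to $\All_\ap$, and project their values to $\ap$. For such arguments the first disjunct fails, so $\psi$ holds. Since $\psi$ ignores $\dagger$, these functions witness $\All_\ap\models\phi$.
\end{proof}

Prefixes in $\exists^+\forall^+$ cannot generate traces in this way. An infinite word is \emph{disjunctive} if every finite word over its alphabet occurs in it as a factor. The next lemma is the closed case of a theorem of Staiger~\cite{Sta97} on regular $\omega$-languages. We include the short proof.

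\begin{lem}\label{lem:disj}
Let $L\subseteq\Lambda^\omega$ be the trace set of a transition system with labels in $\Lambda$. If $L$ contains a disjunctive word, then $u\Lambda^\omega\subseteq L$ for some $u\in\Lambda^*$.
\end{lem}

\begin{proof}
The residual $u^{-1}L=\{\rho\mid u\rho\in L\}$ is closed and is determined by a set of vertices. So there are finitely many residuals $L_1,\dots,L_k$. Suppose that none equals $\Lambda^\omega$. By closedness, each residual $L_i$ then has a finite word $v$ with $v^{-1}L_i=\emptyset$. Residuals of residuals are residuals, so we can successively choose $v_1,\dots,v_k$ with $(v_1\cdots v_i)^{-1}L_i=\emptyset$. Then $(uv_1\cdots v_k)^{-1}L=\emptyset$ for every $u$. Hence $v_1\cdots v_k$ is not a factor of any word in $L$, a contradiction.
\end{proof}

We have no control over $u$, and it may depend on the system. This does no harm, because a repeating machine outputs the edges of a path arbitrarily late.

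\begin{lem}\label{lem:ea}
Finite-state satisfiability over one proposition is $\Sigma^1_2$-hard for \hltlc with the prefix $\exists\forall$, and for \hltls with the prefix $\exists\exists\forall$.
\end{lem}

\begin{proof}
Let $A\in\Sigma^1_2$. Lemma~\ref{lem:machines}(2), applied to the complement of $A$, gives a repeating machine such that $z\in A$ if and only if, for some $Z_1$, the run with oracles $[z],Z_1$ has no path. Add oracles $Z_2$ and $Z_3$, and regard them as one infinite word over four letters. Interleave the machine with a search for each finite word in turn as a factor of this word. Let it visit $\acc$ after each successful search and at no other time. The outputs are unchanged, and $\acc$ is visited infinitely often exactly if $(Z_2,Z_3)$ is disjunctive. Define
\begin{align*}
\fm{base}(x)&=\fm{in}_z(x)\wedge\G\F\acc_x,\\
\fm{link}(x,x')&=\G\bigl((b_{x'}\leftrightarrow(o_2)_x)\wedge(g_{x'}\leftrightarrow(o_3)_x)\bigr),\\
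\fm{path}(x,y)&=\G\F g_y\wedge\F\G\bigl[(b_y\leftrightarrow(c_1)_x)\wedge\bigl(g_y\to(\#_x\wedge\X\out_x\wedge\J^g_y\fm{eq}(c_2,b))\bigr)\bigr],
\end{align*}
and consider the sentences
\begin{align*}
\phi_{\mathrm C}&=\exists x.\forall y.\ \fm{base}(x)\wedge\fm{link}(x,x)\wedge(\fm{copy}(x,y)\to\fm{run}_{\mathrm C}(x,y))\wedge\neg\fm{path}(x,y),\\
\phi_{\mathrm S}&=\exists x.\exists x'.\forall y.\ \fm{base}(x)\wedge\fm{link}(x,x')\wedge\fm{run}_{\mathrm S}(x,x')\wedge\G\neg g_x\wedge\neg\fm{path}(x,y).
\end{align*}
Because of the conjunct $\G\neg g_x$, we may replace $\J^g_y$ by $\GJ^g_{x,y}$ in $\phi_{\mathrm S}$, and then all its jumps are guarded. By Lemma~\ref{lem:compile}, it suffices to show that each sentence is finite-state satisfiable exactly if $z\in A$.

We first observe that a computation $\sigma$ with $(\sigma,\tau)\models\fm{path}$ has a path. Indeed, from some position on, $g$ marks the separators of infinitely many rows $R_0,R_1,\dots$ with state $\out$, and $b$ copies $c_1$. The jump then equates the second counter of $R_k$ with the first counter of $R_{k+1}$.

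Let $z\in A$. Choose $Z_1$ such that the run has no path, and choose $(Z_2,Z_3)$ disjunctive. Let $\sigma$ be a computation of this run that satisfies $\fm{in}_z$ and has no auxiliary propositions. For $\phi_{\mathrm C}$, let $x$ be $\sigma$ with $b$ and $g$ added as $\fm{link}$ requires. For $\phi_{\mathrm S}$, let $x$ be $\sigma$, and let $x'$ be $\sigma^m$ with $b$ and $g$ added in the same way. By Remark~\ref{rem:run} and the observation, the matrix holds for every $y$. So the complete system over $\ap$ satisfies both sentences.

Conversely, let $\TS$ satisfy one of the sentences, with $\sigma$ as the witness for $x$. Then $\sigma$ is a computation by Remark~\ref{rem:run}; for $\phi_{\mathrm C}$, instantiate $y$ by $\sigma$. By $\fm{base}$, we have $Z_0(\sigma)=[z]$, and $(Z_2(\sigma),Z_3(\sigma))$ is disjunctive. Every finite prefix of this word is written in a row of $\sigma$, by Lemma~\ref{lem:tables}. So $\fm{link}$ gives a trace of $\TS$ whose $\{b,g\}$-projection is disjunctive. Apply Lemma~\ref{lem:disj} to $\TS$ with its labels projected to $\{b,g\}$. We obtain a finite word $u$ such that every infinite extension of $u$ is the $\{b,g\}$-projection of a trace of $\TS$.

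Suppose that $\sigma$ has a path $u_0,u_1,\dots$. As the machine is repeating, there are rows $R_0,R_1,\dots$ beyond position $|u|$, in increasing order, such that $R_k$ outputs $(u_k,u_{k+1})$. Choose $\tau\in\Tr(\TS)$ such that, from position $|u|$ on, $b$ agrees with $c_1$ of $\sigma$ and $g$ holds exactly at the separators of these rows. Then $(\sigma,\tau)\models\fm{path}$, which contradicts the matrix. So $\sigma$ has no path, and $Z_1(\sigma)$ witnesses $z\in A$.
\end{proof}

The universal prefixes remain.

\begin{lem}\label{lem:aa}
For $k\ge2$ and the prefix $\forall^k$, finite-state satisfiability is $\Sigma^0_1$-complete for \hltlc and for prenex \ghltl. Hardness holds over one proposition.
\end{lem}

\begin{proof}
Universal prenex sentences are preserved under taking subsets. So such a sentence is finite-state satisfiable exactly if it holds in $\{\sigma\}$ for some ultimately periodic $\sigma$. For the upper bound, it suffices to decide this for a given $\sigma$.

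The $\Gamma$-changepoints of $\sigma$ are defined by the PLTL formula $\kappa$ from Lemma~\ref{lem:pspace}. On an ultimately periodic trace, a PLTL formula holds at an effectively ultimately periodic set of positions. Hence the increasing enumeration $f$ of the changepoints satisfies $f(h+s)=f(h)+s'$ for all $h\ge h_0$, with computable $s,s'>0$ and $h_0$. In particular, $f$ is definable in Presburger arithmetic. For $n\ge1$, the $n$-th $\Gamma$-successor of $i$ is $f(h+n)$, where $f(h)\le i<f(h+1)$. The $n$-th $\Gamma$-predecessor is $f(h)$, where $f(h+n-1)<i\le f(h+n)$, and it is undefined if there is no such $h$. The positions carrying a given proposition are definable too. So the semantics of the matrix yields a sentence of Presburger arithmetic, whose truth is decidable.

For hardness, let $A\in\Sigma^0_1$, and take a machine whose run with oracle $[z]$ visits $\acc$ exactly if $z\in A$. Consider
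\[
\forall x.\forall y.\ \fm{tab}(x)\wedge\fm{in}_z(x)\wedge\fm{copy}(x,y)\wedge\bigl[(\#_y\to\J^{\#}_y\fm{step}(x,y))\U(\#_x\wedge\X\acc_x)\bigr].
\]
If this sentence has a nonempty model, then $z\in A$ by Lemma~\ref{lem:tables}. If $z\in A$, write down the computation up to a row with state $\acc$. Continue with rows that consist of one cell with this state. Set $a_0$ as $\fm{in}_z$ requires, and set $o_0$ in the new cells as (T4) requires. The resulting trace $\sigma$ is ultimately periodic, since $a_0$ holds only finitely often, and $\{\sigma\}$ is a model. Add $k-2$ unused quantifiers and apply Lemma~\ref{lem:compile}.
\end{proof}

\begin{thm}\label{thm:fss}
Fix a prefix $w$. For \hltls, finite-state satisfiability is \pspace-complete if $w\in\{\exists,\forall\}\forall^*$, and $\K(w)$-complete otherwise. For \hltlc and prenex \ghltl, it is \pspace-complete if $|w|=1$, $\Sigma^0_1$-complete if $w\in\forall\forall^+$, and $\K(w)$-complete otherwise. Hardness holds over one proposition.
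\end{thm}

\begin{proof}
By Lemmas~\ref{lem:pspace}, \ref{lem:upper}, and~\ref{lem:aa}, only $\K(w)$-hardness remains. If $w$ contains the factor $\forall\exists$, combine~\eqref{eq:full} with Lemmas~\ref{lem:ae} and~\ref{lem:compile}. If $w\in\exists\exists^+$, then $\phi_z$ is finite-state satisfiable exactly if it holds in $\All_\ap$, so~\eqref{eq:full} and Lemma~\ref{lem:compile} suffice. The remaining prefixes are those in $\exists^+\forall^+$ for \hltlc and in $\exists\exists^+\forall^+$ for \hltls. They follow from Lemma~\ref{lem:ea} by adding unused quantifiers. Prenex \ghltl inherits the lower bounds of \hltlc.
\end{proof}

\begin{cor}\label{cor:fss}
Truth in second-order arithmetic reduces in polynomial time to finite-state satisfiability of lean \hltls sentences, and to that of lean \hltlc sentences.
\end{cor}

\begin{proof}
The sentence $\phi_z$ from the proof of Corollary~\ref{cor:mc} has one jump, which is guarded, and its prefix ends with $\forall\exists$. Apply Lemmas~\ref{lem:ae} and~\ref{lem:compile}(2).
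\end{proof}

\section{Conclusion}

We have classified the three decision problems for \hltls, \hltlc, and prenex \ghltl by quantifier prefix. From two quantifiers on, model-checking is exactly as hard as second-order arithmetic with the same pattern of set quantifiers, and one asynchronous step in the formula is enough for this. Stuttering and contexts differ in complexity only for the two satisfiability problems and the prefixes in $\{\exists,\forall\}\forall^+$. The reason is that contexts can separate two pointers on the same trace, whereas stuttering cannot.

Our lower bounds use asynchrony only through jumps. It would be interesting to know which other asynchronous hyperlogics can express a jump without additional trace quantifiers, and whether they admit a similar classification.

\begin{thebibliography}{99}

\bibitem{BBST24}
A.~Bombardelli, L.~Bozzelli, C.~S\'anchez, and S.~Tonetta.
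Unifying asynchronous logics for hyperproperties.
In \emph{FSTTCS 2024}. arXiv:2404.16778.

\bibitem{BPS21}
L.~Bozzelli, A.~Peron, and C.~S\'anchez.
Asynchronous extensions of HyperLTL.
In \emph{LICS 2021}. arXiv:2104.12886.

\bibitem{BPS22}
L.~Bozzelli, A.~Peron, and C.~S\'anchez.
Expressiveness and decidability of temporal logics for asynchronous hyperproperties.
In \emph{CONCUR 2022}. arXiv:2207.02956.

\bibitem{CFKMRS14}
M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez.
Temporal logics for hyperproperties.
In \emph{POST 2014}.

\bibitem{CS10}
M.~R. Clarkson and F.~B. Schneider.
Hyperproperties.
\emph{Journal of Computer Security}, 18(6), 2010.

\bibitem{Fin09}
O.~Finkel.
Highly undecidable problems for infinite computations.
\emph{RAIRO Theoretical Informatics and Applications}, 43(2), 2009. arXiv:0901.0373.

\bibitem{RZ26}
G.~Regaud and M.~Zimmermann.
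The complexity of generalized HyperLTL with stuttering and contexts.
\emph{Logical Methods in Computer Science}, 22(4:13), 2026. arXiv:2504.08509.

\bibitem{RZ26b}
G.~Regaud and M.~Zimmermann.
The complexity of asynchronous HyperLTL.
arXiv:2606.06091, 2026.

\bibitem{Rog87}
H.~Rogers.
\emph{Theory of Recursive Functions and Effective Computability}.
MIT Press, 1987.

\bibitem{SC85}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM}, 32(3), 1985.

\bibitem{Sta97}
L.~Staiger.
Rich $\omega$-words and monadic second-order arithmetic.
In \emph{CSL 1997}.

\end{thebibliography}

\end{document}
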